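# State-Space Realizations for Data Augmentation in Jump Markov Linear Systems with Singular Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The data augmentation (DA) algorithm for a jump Markov linear system draws the continuous states given the modes, and then the modes given the states. When the noise is singular, it may be unable to change any mode. The posterior of the modes, however, does not depend on which continuous state is used to describe the observations. We ask when some choice of state makes DA converge. All time-invariant linear Gaussian realizations with the same Markov chain are allowed, in any finite dimension. Every mode sequence is assumed to have positive probability and a nonsingular output covariance.**

**The answer involves conservation laws, that is, noise-free linear relations among states and outputs along a two-sided mode sequence. Under a minimality assumption, we prove two criteria. A realization with positive definite noise exists if and only if no nonzero conservation law has polynomial growth. A realization on which DA converges exists if and only if every law of polynomial growth is independent of the modes. For systems that are stable under arbitrary switching, minimal or not, positive definite noise is attainable exactly when the output covariances are uniformly positive definite.**

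**Both existence problems are undecidable in state dimension three, and the dimension of the required realization has no computable bound. As applications, DA can be made to converge for Markov-switching ARMA models that are stable and invertible under arbitrary switching, but not for the level-shift model.**

## I. Introduction

Consider the jump Markov linear system

$$x_t=A(r_t)x_{t-1}+B(r_t)v_t+F(r_t)u_t,\tag{1}$$

$$y_t=C(r_t)x_t+D(r_t)w_t+G(r_t)u_t,\tag{2}$$

where

| | |
|---|---|
| $r_t$ | mode, a Markov chain on $S=\{1,\dots,s\}$; |
| $x_t$, $y_t$ | state in $\mathbb R^{n_x}$ and observation in $\mathbb R^{n_y}$; |
| $v_t$, $w_t$ | independent standard Gaussian white noises; |
| $u_t$ | known input. |

Write $\boldsymbol r=(r_1,\dots,r_T)$, $\boldsymbol x=(x_0,\dots,x_T)$, and $\boldsymbol y=(y_1,\dots,y_T)$.

Doucet, Logothetis, and Krishnamurthy [1] estimate $\boldsymbol r$ and $\boldsymbol x$ by data augmentation (DA), using the recursions of Carter and Kohn [2]. They prove geometric convergence when $B(i)B(i)'>0$ and $D(i)D(i)'>0$. A footnote in [1] says that, in many applications, a system with singular $BB'$ can be transformed into one with positive definite noise. Both examples of [1] have singular $BB'$. There the noise-free coordinate is a delay shared by all modes, and it does no harm.

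The situation changes when the singularity depends on the mode. Take

$$x_t=\alpha x_{t-1}+\sigma(r_t)v_t,\qquad y_t=x_t+w_t,\qquad \sigma(1)=0<\sigma(2).\tag{3}$$

The states reveal the modes, so DA stays forever at its initial mode sequence. Yet many state-space models give the same law of $(\boldsymbol r,\boldsymbol y)$. This leads to our question: *for which systems is there a choice of continuous state that makes DA converge?* For (3), the answer is that such a state exists exactly when $|\alpha|\ne1$.

It is well known that DA can fail to converge [3]. The established remedies replace the algorithm. They integrate out the states and update the modes singly [3], [4] or in blocks [5], or they use particle methods [6], [7]. Changing the latent variable is a familiar device in other models [8], and Roberts and Stramer [9] used it to cure a similar degeneracy for diffusions. We know of no earlier criterion for when it can succeed for (1), (2).

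For one stable mode, the positive real lemma describes how noise can be moved between the two equations [10]. Petreczky and Vidal [11] give a realization theory for jump systems in terms of second moments of stationary processes. Here the Gaussian law along every mode sequence must be preserved. The closest tools are the storage functions of Lee and Dullerud [12], which depend on finitely many past modes, and the relation between bounded orbits, hyperbolicity, and indefinite Lyapunov forms [13], [14]. Lemmas 3.1 and 3.3 adapt those ideas. The main new steps are a construction that eliminates the dependence on past modes, and an obstruction that applies to realizations of every dimension.

*Main Results:* The paper is organized as follows.

- Section II defines realizations and conservation laws.
- Section III determines when the transformation mentioned in [1] exists. Theorem 3.1 treats minimal systems, with no stability assumption. Theorem 3.2 treats systems that are stable under arbitrary switching, with no minimality assumption.
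- Section IV contains the main result, Theorem 4.1. It characterizes the minimal systems for which DA converges on some realization, singular or not.
- Section V shows that both properties are undecidable.
- Section VI treats sparse signals, level shifts, switching ARMA models, and noise-free dynamics.

Proofs are collected in the Appendix.

## II. Problem Formulation

### A. Signal Model

The chain $r_t$ has positive initial and transition probabilities. The chain, the initial state, and the noise are independent. It is convenient to allow correlation between the two noises, so by a *system* we mean

$$\begin{pmatrix}x_t\\y_t\end{pmatrix}=N(r_t)x_{t-1}+E(r_t)u_t+M(r_t)^{1/2}e_t,\qquad x_0\sim\mathcal N(\hat x_0,P_0).\tag{4}$$

Here $e_t$ is standard Gaussian white noise, $M(i)\ge0$, and $P_0\ge0$. The upper block of $N(i)$ is denoted by $A(i)$. The model (1), (2) is the case

$$N=\begin{pmatrix}A\\CA\end{pmatrix},\quad E=\begin{pmatrix}F\\CF+G\end{pmatrix},\quad M=\begin{pmatrix}B&0\\CB&D\end{pmatrix}\begin{pmatrix}B&0\\CB&D\end{pmatrix}'.$$

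A system is *nondegenerate* if it has the form (1), (2) with $P_0$ and all $B(i)B(i)'$ and $D(i)D(i)'$ positive definite. In that case $M(i)>0$.

*Notation:* We write $Q[z]=z'Qz$. A *word* $\omega$ is a finite mode sequence, of length $|\omega|$. The covariance of $\boldsymbol y$ given $\boldsymbol r=\omega$ is $\Gamma_\omega$. The letter $\kappa$ denotes a positive constant that may change from line to line and never depends on the horizon or the mode sequence.

*Assumption 2.1:* $\Gamma_\omega>0$ for every nonempty word.

This is assumed throughout. It is automatic when $D(i)D(i)'>0$ for all $i$. The next assumption is used only where stated.

*Assumption 2.2 (Minimality):* $P_0>0$, and

1. along some word, the outputs determine $x_0$ when the noise and the input are set to zero;
2. along some word, $\operatorname{Cov}(x_T,\boldsymbol y)$ has rank $n_x$.

*Remark 2.1:* These are versions of observability and constructibility [10], each required along one word only. A necessary condition needs some such assumption, since an unobserved component with arbitrary dynamics can be appended to any system.

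### B. Objectives

A *realization* of a system is any system (4), with the same chain and any finite state dimension, that gives the same law of $\boldsymbol y$ for every word and every input. Its matrices do not depend on $t$ or $T$. All realizations share the posterior $f(\boldsymbol r|\boldsymbol y)$.

One DA iteration draws $\boldsymbol x$ given $(\boldsymbol r,\boldsymbol y)$ and then $\boldsymbol r$ given $(\boldsymbol x,\boldsymbol y)$. A system is *DA-ergodic* if, for every $T$, every input, and almost every $\boldsymbol y$, the law of the sampled modes converges to $f(\boldsymbol r|\boldsymbol y)$ from every starting point.

We want to know when a nondegenerate realization exists, and when a DA-ergodic one exists. The following elementary fact makes the second question algebraic.

*Proposition 2.1:* Suppose there is a subspace $\mathcal B$ such that, for all $i,j$,

$$\operatorname{range}M(i)=\mathcal B,\quad \operatorname{range}\big(N(i)-N(j)\big)\subseteq\mathcal B,\quad \operatorname{range}\big(E(i)-E(j)\big)\subseteq\mathcal B.\tag{5}$$

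Then the system is DA-ergodic, and the convergence is geometric. Conversely, a DA-ergodic system has a realization of no larger dimension that satisfies (5).

*Proof:* See Appendix A.

### C. Tests and Conservation Laws

A *path* along $r_{a+1}\cdots r_b$ consists of $p_a\in\mathbb R^{n_x}$ and vectors $z_t=(p_t,\ell_t)\in\mathbb R^{n_x+n_y}$, $a<t\le b$, such that

$$p_{t-1}=N(r_t)'z_t.\tag{6}$$

Its *ends* are $(p_a,p_b)$, its *weights* are the $\ell_t$, and its *cost* is $\sum_tM(r_t)[z_t]$. Paths along one word can be added, and paths with matching ends can be concatenated. By (4),

$$p_t'x_t+\ell_t'y_t=p_{t-1}'x_{t-1}+z_t'E(r_t)u_t+z_t'M(r_t)^{1/2}e_t.\tag{7}$$

A *test* is a path along $r_1\cdots r_T$ with $p_T=0$. Any weights determine exactly one test. Summing (7) shows that, given the modes, $Y=\sum_t\ell_t'y_t$ satisfies

$$\mathbb EY=p_0'\hat x_0+\sum_tz_t'E(r_t)u_t,\qquad \operatorname{Var}Y=P_0[p_0]+\sum_tM(r_t)[z_t].\tag{8}$$

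We call these the mean and variance of the test. They determine the conditional law of $\boldsymbol y$.

A *conservation law*, or simply a *law*, along a two-sided mode sequence is a sequence $(z_t)_{t\in\mathbb Z}$ satisfying (6) and $M(r_t)z_t=0$ for all $t$. For a law, (7) contains no noise. A law is *tempered* if $|z_t|$ is bounded by a polynomial in $|t|$. Define the seminorm

$$\delta(z)=\max_{i,j}\Big\{\big|(N(i)-N(j))'z\big|+\big|(E(i)-E(j))'z\big|+M(i)[z]^{1/2}\Big\}.$$

A law is *mode-free* if $\delta(z_t)=0$ for all $t$. The same noise-free identity (7) then holds along every mode sequence.

For (1), (2) with $D(i)D(i)'>0$, the laws are simply the solutions of

$$\ell_t=0,\qquad p_{t-1}=A(r_t)'p_t,\qquad B(r_t)'p_t=0.\tag{9}$$

## III. Nondegenerate Realizations

### A. Construction

For arbitrary vectors $p_0,z_1,\dots,z_T$, not necessarily satisfying (6), put $\|z\|^2=|p_0|^2+\sum_t|z_t|^2$ and

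$$\mathcal Q=P_0[p_0]+\sum_{t=1}^T\Big\{M(r_t)[z_t]-\lambda|\ell_t|^2+\mu\,|p_{t-1}-N(r_t)'z_t|^2\Big\}.$$

The construction requires constants $\lambda,\mu,c>0$ such that

$$\mathcal Q+\mu|p_T|^2\ge2c\|z\|^2\quad\text{for all }T\ge0,\text{ all words, and all vectors.}\tag{10}$$

The first step spreads the noise over all coordinates, at the price of dependence on past modes.

*Lemma 3.1:* Under (10), there are $m\ge2$ and matrices $\Psi_\omega>0$, $1\le|\omega|\le m$, such that every test has variance

$$c|p_0|^2+\sum_{t=1}^T\big\{\Psi_{\omega_t}[z_t]+\lambda|\ell_t|^2\big\},\tag{11}$$

where $\omega_t$ consists of the last $\min(t,m)$ letters of $r_1\cdots r_t$.

*Proof:* See Appendix B.

The second step removes this dependence. The new system draws noise in advance for every possible continuation of the modes, stores it in the state, and lets the actual modes select what is used. Fig. 1 gives the details.

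> **Nondegenerate Realization**
>
> Choose $\epsilon>0$ with $\Psi_\omega>m\epsilon I$ for all $\omega$. The state $\xi_t$ has one block $\xi_t^\omega\in\mathbb R^{n_x+n_y}$ for each word with $|\omega|\le m-1$. Write $\xi_t^\emptyset=(a_t,b_t)$.
>
> 1. **Initial state:** Independently, $\xi_0^\emptyset\sim\mathcal N((\hat x_0,0),cI)$, and $\xi_0^\omega\sim\mathcal N(0,\Psi_\omega-|\omega|\epsilon I)$ for $\omega\neq\emptyset$.
> 2. **Transition in mode $i=r_t$:** With independent standard Gaussian vectors $v_t^\omega$,
> $$\begin{aligned}\xi_t^\emptyset&=N(i)a_{t-1}+E(i)u_t+\xi_{t-1}^{i}+\sqrt\epsilon\,v_t^\emptyset,\\ \xi_t^\omega&=\xi_{t-1}^{i\omega}+\sqrt\epsilon\,v_t^\omega,&&1\le|\omega|\le m-2,\\ \xi_t^\omega&=\big(\Psi_{i\omega}-(m-1)\epsilon I\big)^{1/2}v_t^\omega,&&|\omega|=m-1.\end{aligned}$$
> 3. **Observation:** $y_t=b_t+\sqrt\lambda\,w_t$.

Fig. 1. A nondegenerate system driven by the original chain.

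*Lemma 3.2:* Under (10), the system of Fig. 1 is a nondegenerate realization of (4).

*Proof:* See Appendix C.

### B. Existence

*Theorem 3.1:* If $P_0>0$ and there is no nonzero tempered conservation law, then the system has a nondegenerate realization. Under Assumption 2.2, the converse holds.

A system is *stable under arbitrary switching* if $\|A(r_t)\cdots A(r_1)\|\le\kappa\rho^t$ for some $\rho<1$ and all words. For such systems there is a criterion that refers to the observations alone.

*Theorem 3.2:* Let the system be stable under arbitrary switching, and let $\lambda_*=\inf_\omega\lambda_{\min}(\Gamma_\omega)$. A nondegenerate realization exists if and only if $\lambda_*>0$. Its observation noise covariance can be taken to be $\lambda I$ for every $0<\lambda<\lambda_*$, and for no $\lambda>\lambda_*$.

In particular, every such system with $D(i)D(i)'>0$ has a nondegenerate realization, whatever the matrices $B(i)$ are.

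The theorems are proved in Appendixes F and G. The first uses two more lemmas.

*Lemma 3.3:* Suppose there is no nonzero bounded law. Then there is no nonzero tempered law. Moreover, for every two-sided mode sequence and every finitely supported sequence $(z_t)$,

$$\sum_t|z_t|^2\le\kappa\sum_t\Delta_t,\qquad \Delta_t=M(r_t)[z_t]+|p_{t-1}-N(r_t)'z_t|^2.$$

*Proof:* See Appendix D.

Objects belonging to a realization carry a tilde. Thus $\tilde z_t=(\tilde p_t,\ell_t)$ is the test of the realization that has the same word and weights as a given test $z_t$.

*Lemma 3.4:* Under Assumption 2.2, for every realization there is a matrix $L$ such that $p_t=L\tilde p_t$ for all tests and all $t$.

*Proof:* See Appendix E.

## IV. Realizations on Which Data Augmentation Converges

### A. Sampling Scheme

DA can converge even when there is no nondegenerate realization. A constant sensor bias, for instance, gives a bounded law that says nothing about the modes. We first isolate all laws of this kind.

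*Lemma 4.1:* There are a matrix $Z=\binom UK$, whose block $U$ has $n_x$ rows and full column rank, and a square matrix $J$ with all eigenvalues on the unit circle, such that the tempered mode-free laws are exactly the sequences

$$z_t=Zh_t,\qquad h_{t-1}=Jh_t.$$

If zero is the only such law, the matrices are empty.

*Proof:* See Appendix H.

Choose coordinates $x=(\chi,\theta)$ in which $U=\binom0I$. Lemma 4.1 gives $N(i)'Z=UJ$ and $M(i)Z=0$, and $E_0=Z'E(i)$ does not depend on $i$. Hence (4) becomes

$$\theta_t=J'\theta_{t-1}+E_0u_t-K'y_t,\tag{12}$$

$$\begin{pmatrix}\chi_t\\y_t\end{pmatrix}=\bar N(r_t)\chi_{t-1}+R(r_t)\theta_{t-1}+\bar E(r_t)u_t+\bar M(r_t)^{1/2}\bar e_t.\tag{13}$$

The *reduced system* is (13), with $\theta_{t-1}$ regarded as an additional input and with the law of $\chi_0$ given $\theta_0$ as its initial law.

Every $z$ can be written uniquely as $z=\bar z+Zh$, where the $\theta$-block of $\bar z=(\bar p,0,\bar\ell)$ is zero. Then $p=(\bar p,h)$ and $\delta(z)=\delta(\bar z)$. Substitution in (6) shows that $(z_t)$ is a law if and only if $(\bar z_t)$ is a law of the reduced system and

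$$h_{t-1}=Jh_t+R(r_t)'\bar z_t.\tag{14}$$

We call $z$ a *lift* of $\bar z$. A lift is determined by the value of $h$ at one time, and this value is arbitrary. Since $\|J^k\|$ grows at most polynomially in $|k|$, a lift is tempered exactly when $\bar z$ is.

> **Data Augmentation with a Changed State**
>
> 1. **Realization:** Apply Fig. 1 to the reduced system, with initial mean $\mathbb E[\chi_0|\theta_0]$. Keep the law of $\theta_0$ and the recursion (12). The new state is $\tilde x_t=(\xi_t,\theta_t)$.
> 2. **Iteration:** In the new system, draw $\tilde{\boldsymbol x}^{(k)}$ given $(\boldsymbol r^{(k-1)},\boldsymbol y)$, and then $\boldsymbol r^{(k)}$ given $(\tilde{\boldsymbol x}^{(k)},\boldsymbol y)$.
> 3. **Estimation:** Estimate the original state by averaging $\mathbb E[\boldsymbol x|\boldsymbol y,\boldsymbol r^{(k)}]$, computed with the Kalman smoother of the original system.

Fig. 2. The sampler for systems that satisfy the condition of Theorem 4.1.

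Step 1 depends on neither $T$ nor the data. Step 2 costs $O(T)$ operations, using a simulation smoother [15] and the discrete recursions of [2], and involves no rejection. Step 3 is the mixture estimator used in [1].

### B. A Necessary and Sufficient Condition

*Theorem 4.1:* Under Assumption 2.2, the system has a DA-ergodic realization if and only if every tempered conservation law is mode-free. For sufficiency, Assumption 2.2 can be replaced by $P_0>0$, and Fig. 2 provides the realization.

The proof is in Appendix K. The idea behind necessity is that a law produces tests of bounded variance over arbitrarily long intervals. In a DA-ergodic realization, the effect of changing $r_t$ is controlled by the noise that a test collects at time $t$. Most changes must therefore have almost no effect. The following two lemmas make this precise. The first shows that the component $h$, which may be unbounded, can be cancelled at almost no cost.

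*Lemma 4.2:* Under Assumption 2.2, for every $\varepsilon>0$ there is a word with the following property. For each $p=(\bar p,h)$, it carries a path with ends $(p,0)$ and a path with ends $(0,p)$. Both are linear in $p$ and cost at most $\kappa|\bar p|^2+\varepsilon|h|^2$, where $\kappa$ does not depend on $\varepsilon$.

*Proof:* See Appendix I.

*Lemma 4.3:* Let Assumption 2.2 hold, and consider a realization that satisfies (5). For a test of variance $\sigma^2$, let $\eta_t$ be the norm of the orthogonal projection of $\tilde z_t$ on $\mathcal B$. Then

$$\sum_t\eta_t^2\le\kappa\sigma^2,\tag{15}$$

and at every time $t$ with $M(r_t)z_t=0$,

$$\delta(z_t)^2\le\kappa\,(|z_t|+\sigma)\,\eta_t.\tag{16}$$

*Proof:* See Appendix J.

## V. Undecidability

For one mode, (9) reduces to the usual test for uncontrollable eigenvalues on the unit circle. With switching there is no general test.

*Theorem 5.1:* Consider the systems (1), (2) with rational matrices, any finite number of modes, $n_x=n_y=3$, $C(i)=D(i)=P_0=I$, $\hat x_0=0$, and no input, that satisfy Assumption 2.2. It is undecidable whether such a system has a DA-ergodic realization. No computable function of the system bounds the smallest dimension of a DA-ergodic realization when one exists. Both statements also hold for nondegenerate realizations.

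*Proof:* See Appendix L.

The construction of Fig. 1 can produce a large state. Theorem 5.1 shows that no other construction avoids this in general.

## VI. Applications

### A. Sparse Signals and Level Shifts

In simple cases no extra state is needed. Consider (1), (2) with $P_0>0$ and $D(i)D(i)'>0$. Suppose a symmetric matrix $X$ makes $X-A(i)XA(i)'$ positive definite on $\ker B(i)'$ for every $i$. Make the classical substitution [10]

$$\tilde P_0=P_0+\eta X,\qquad \tilde M(i)=M(i)+\eta\big\{\operatorname{diag}(X,0)-N(i)XN(i)'\big\}.\tag{17}$$

The added terms telescope in (8), so this is a realization. The matrix in braces is positive definite on $\ker M(i)$. Thus $\tilde P_0>0$ and $\tilde M(i)>0$ for small $\eta>0$, and (5) holds.

The neutron sensor model of [1] is a stable autoregression, so $X-AXA'=I$ can be solved. In [1], the noise between impulses has standard deviation $0.01$. Setting it to zero freezes DA in the original coordinates, whereas DA converges on (17).

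Now consider (3) with $P_0>0$. By (9), laws satisfy $p_{t-1}=\alpha p_t$. If $|\alpha|\ne1$, no nonzero law is tempered, and Theorem 3.1 gives a nondegenerate realization. If $|\alpha|=1$, Assumption 2.2 holds, and $p_t=\alpha^t$ is a bounded law along $r_t\equiv1$. It is not mode-free, because $\sigma(2)>0$. By Theorem 4.1, the level-shift model $\alpha=1$ has no DA-ergodic realization in any dimension.

### B. Markov-Switching ARMA Models

Let

$$y_t=\sum_{k=1}^{d}\phi_k(r_t)y_{t-k}+\nu_t+\sum_{k=1}^{d}\psi_k(r_t)\nu_{t-k},\qquad \nu_t=\sigma(r_t)e_t,\quad\sigma(i)>0.$$

There is no separate observation noise. Take the lagged values of $y$ and $\nu$ as the state. Suppose that the autoregressive recursion and the inverse moving-average recursion are both stable under arbitrary switching.

The state matrices are block triangular, with the autoregressive companion matrices and a fixed nilpotent shift on the diagonal. The system is therefore stable under arbitrary switching. With zero initial state, $\boldsymbol y=H_\omega\boldsymbol e$, and stability of the inverse recursion gives $\|H_\omega^{-1}\|\le\kappa$. Since $\Gamma_\omega\ge H_\omega H_\omega'$, we have $\lambda_*>0$.

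By Theorem 3.2, such a model is exactly a nondegenerate jump Markov linear system. Its whole mode sequence can then be updated in one Gibbs step.

### C. Noise-Free Dynamics

Let $B(i)=0$ and $C(i)=D(i)=P_0=I$, and let the $A(i)$ be invertible. The laws are the orbits of $p_t=(A(r_t)')^{-1}p_{t-1}$. For an invertible linear cocycle over a compact chain recurrent base, such as the shift on $S^{\mathbb Z}$, the absence of nonzero bounded orbits is equivalent to uniform hyperbolicity [13]. Hyperbolicity is preserved by passing to inverse transposes.

By Theorem 3.1 and Lemma 3.3, these noise-free dynamics have the same observation law as some nondegenerate system exactly when the family $\{A(i)\}$ is uniformly hyperbolic.

## VII. Conclusion

For minimal jump Markov linear systems, tempered conservation laws are the only obstruction to a nondegenerate realization. Those that depend on the modes are the only obstruction to a realization on which DA converges.

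The results have three limits. First, they concern convergence at every horizon, and we prove no bound on the number of iterations as a function of $T$. Second, the impossibility statements concern time-invariant realizations with the original chain. They do not exclude models designed for one horizon or models with an enlarged chain. Third, a change of state preserves $f(\boldsymbol r|\boldsymbol y)$ and hence the marginal MAP estimate of [1], but it need not preserve the joint MAP estimate.

## Appendix: Proofs of Theorems and Lemmas

### A. Proof of Proposition 2.1

Fix $T$ and the input. Let $\Lambda_\omega$ be the support of the Gaussian law of $(\boldsymbol x,\boldsymbol y)$ given $\boldsymbol r=\omega$. Two Gaussian laws are equivalent if their supports coincide, and mutually singular otherwise. Given $\boldsymbol r=\omega$, the probability $\Pr(\boldsymbol r=\omega^*|\boldsymbol x,\boldsymbol y)$ is thus almost surely positive if $\Lambda_{\omega^*}=\Lambda_\omega$, and almost surely zero otherwise.

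By Assumption 2.1, $\boldsymbol y$ has a positive density given each word. So, for almost every $\boldsymbol y$, DA can move between two words exactly when their supports coincide. The posterior is invariant and charges every word. Hence the system is DA-ergodic if and only if $\Lambda_\omega$ depends only on $|\omega|$ and the input. In that case the transition matrix is positive, and convergence is geometric.

The fiber of $\Lambda_{\omega i}$ over a point of $\Lambda_\omega$ with last state $x$ is

$$N(i)x+E(i)u_{|\omega|+1}+\operatorname{range}M(i).$$

Under (5) it does not depend on $i$, and induction proves the first claim.

Conversely, suppose the fibers do not depend on $i$. Then the $M(i)$ have a common range $\mathcal B$. Taking the last input to be zero gives $(N(i)-N(j))x\in\mathcal B$, and varying it gives the condition on $E$. Let $\mathcal X$ be the span of all the states $x$ that occur, over all words and inputs. Then $\mathcal X$ is invariant under every $A(i)$. It contains the support of $x_0$ and the ranges of the upper blocks of $E(i)$ and $M(i)$. Restricting the state to $\mathcal X$ gives a realization that satisfies (5). ∎

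### B. Proof of Lemma 3.1

For a word $\omega$ of length $T$, let $V_\omega[p]$ be the minimum of $\mathcal Q-c\|z\|^2$ subject to $p_T=p$. By (10), this is a finite quadratic form with $V_\omega\ge-\mu I$. Setting all other variables to zero gives a uniform upper bound. Thus $\|V_\omega\|\le\kappa_0$ for all $\omega$. Also $V_\emptyset=P_0-cI$.

Extending a minimizer by one step that satisfies (6) gives, for every $z=(p,\ell)$,

$$V_{\omega i}[p]\le V_\omega[N(i)'z]+M(i)[z]-\lambda|\ell|^2-c|z|^2.\tag{18}$$

Let $\omega^{[k]}$ denote the last $\min(k,|\omega|)$ letters of $\omega$. Define

$$W_\omega=\frac1m\sum_{k=0}^{m-1}V_{\omega^{[k]}},\qquad \Psi_{\omega i}[z]=M(i)[z]-\lambda|\ell|^2+W_\omega[N(i)'z]-W_{\omega i}[p].$$

The form $\Psi_\omega$ depends only on $\omega^{[m]}$. Since $\omega^{[k]}i=(\omega i)^{[k+1]}$,

$$\frac1m\sum_{k=0}^{m-1}V_{\omega^{[k]}i}=W_{\omega i}+\frac1m\big(V_{(\omega i)^{[m]}}-V_\emptyset\big).$$

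Averaging (18) over the words $\omega^{[k]}$ therefore gives $\Psi_{\omega i}\ge(c-2\kappa_0/m)I$, which is positive definite for large $m$.

Along a test, the terms in $W$ telescope to $W_\emptyset[p_0]=P_0[p_0]-c|p_0|^2$. Together with (8), this gives (11). ∎

### C. Proof of Lemma 3.2

The system has the form (1), (2), and its covariances are positive definite. Fix the modes and put $\zeta_t=\xi_{t-1}^{r_t}+\sqrt\epsilon\,v_t^\emptyset$. Unwinding the recursion gives

$$\zeta_t=\sqrt\epsilon\,\big(v_t^\emptyset+v_{t-1}^{r_t}+v_{t-2}^{r_{t-1}r_t}+\cdots\big)+\text{one final term}.$$

For $t\ge m$, the parentheses contain $m-1$ terms, and the final term is $\xi_{t-m+1}^{r_{t-m+2}\cdots r_t}$. Its covariance is $\Psi_{\omega_t}-(m-1)\epsilon I$. For $t<m$, the parentheses contain $t$ terms, and the final term is $\xi_0^{r_1\cdots r_t}$. Its covariance is $\Psi_{\omega_t}-t\epsilon I$. In both cases $\zeta_t\sim\mathcal N(0,\Psi_{\omega_t})$.

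The vector $v_k^\omega$ can enter only $\zeta_{k+|\omega|}$, and $\xi_0^\omega$ can enter only $\zeta_{|\omega|}$. Hence the $\zeta_t$ are independent of one another and of $a_0$. Finally,

$$\begin{pmatrix}a_t\\y_t\end{pmatrix}=N(r_t)a_{t-1}+E(r_t)u_t+\zeta_t+\begin{pmatrix}0\\\sqrt\lambda\,w_t\end{pmatrix}.$$

The calculation leading to (8) now gives every $\sum_t\ell_t'y_t$ the mean in (8) and the variance (11). ∎

### D. Proof of Lemma 3.3

There is an integer $n$ such that, for every mode sequence, the conditions $|z_0|=1$ and $\max_{|k|\le n}|z_k|\le2$ imply $\sum_{|k|<n}\Delta_k\ge1/n$. Otherwise, a diagonal subsequence of counterexamples would converge to a bounded law with $|z_0|=1$.

Let $(z_t)$ be any nonzero sequence of at most polynomial growth. Given $t$, choose $\tau$ to maximize $2^{-|\tau-t|/n}|z_\tau|$. Then $|z_k|\le2|z_\tau|$ for $|k-\tau|\le n$, and $|z_t|\le2^{-|\tau-t|/n}|z_\tau|$. Translating and rescaling the previous statement gives

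$$|z_t|^2\le n\sum_{\tau\in\mathbb Z}4^{-|\tau-t|/n}\sum_{|k-\tau|<n}\Delta_k.$$

For a law the right side vanishes, which proves the first claim. Summing over $t$ proves the second. ∎

### E. Proof of Lemma 3.4

Take the word in Assumption 2.2(2), of length $d$. Let $\Sigma$ and $\tilde\Sigma$ be the covariances of $x_d$ and $\tilde x_d$ with $(y_1,\dots,y_d)$ along this word.

The vectors $p_t$ and $\tilde p_t$ depend only on the modes and weights after time $t$. Place those modes and weights after the chosen word. By (7), the covariance of $(y_1,\dots,y_d)$ with the resulting statistic is $\Sigma'p_t$ in one system and $\tilde\Sigma'\tilde p_t$ in the other. These are equal, so $L=(\Sigma\Sigma')^{-1}\Sigma\tilde\Sigma'$ works. ∎

### F. Proof of Theorem 3.1

*Sufficiency.* Given $p_0,z_1,\dots,z_T$, put $z_0=(p_0,0)$, extend $z$ by zero, and extend the modes arbitrarily. Then $\Delta_0\le\kappa|p_0|^2\le\kappa P_0[p_0]$ and $\Delta_{T+1}=|p_T|^2$. Lemma 3.3 gives $c>0$ such that

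$$P_0[p_0]+\sum_{t=1}^T\Delta_t+|p_T|^2\ge3c\|z\|^2.$$

Thus (10) holds with $\mu=1$ and $\lambda=c$, and Lemma 3.2 applies. This argument does not use Assumption 2.1.

*Necessity.* Let $o$ be the word in Assumption 2.2(1). By (8), the map from the weights of a test along $o$ to $p_0$ is the transpose of the observability map, so it is onto. Consequently:

$$\text{for all }p,q,\ o\text{ carries a path with ends }(p,q),\text{ linear in }(p,q),\text{ of cost}\le\kappa(|p|^2+|q|^2).\tag{19}$$

In a nondegenerate realization, $\tilde M(i)>0$. By (8) and Lemma 3.4, every test then satisfies $\sum_t|z_t|^2\le\kappa\operatorname{Var}Y$.

Restrict a bounded law to $(a,b]$ and append a path along $o$ with ends $(p_b,0)$. The resulting test gives

$$\sum_{a<t\le b}|z_t|^2\le\kappa\big(|p_a|^2+|p_b|^2\big).$$

The law is therefore square summable, so the right side tends to zero as $a\to-\infty$ and $b\to\infty$. Hence the law is zero. Lemma 3.3 then excludes nonzero tempered laws. ∎

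### G. Proof of Theorem 3.2

If a nondegenerate realization has $\tilde D(i)\tilde D(i)'\ge\lambda I$ for all $i$, then $\Gamma_\omega\ge\lambda I$. It remains to verify (10) for $0<\lambda<\lambda_*$. Norms of sequences below are $\ell^2$ norms.

Given arbitrary $p_0,z_1,\dots,z_T$, let $(p_t^\circ,\ell_t)$ be the test with the same weights. Put $g_t=p_t-p_t^\circ$ and $q_t=p_{t-1}-N(r_t)'z_t$. Then $g_T=p_T$ and $g_{t-1}=A(r_t)'g_t+q_t$. Stability and Young's convolution inequality give

$$\|p^\circ\|\le\kappa\|\ell\|,\qquad\|g\|^2\le\kappa\big(|p_T|^2+\|q\|^2\big).\tag{20}$$

The quadratic form $P_0[p_0]+\sum_t\{M(r_t)[z_t]-\lambda|\ell_t|^2\}$ has uniformly bounded norm. By (8), its value at $(p^\circ,\ell)$ is at least $(\lambda_*-\lambda)\|\ell\|^2$. Its value at $(p^\circ+g,\ell)$ is therefore at least

$$(\lambda_*-\lambda)\|\ell\|^2-\kappa\|\ell\|\|g\|-\kappa\|g\|^2\ \ge\ \tfrac12(\lambda_*-\lambda)\|\ell\|^2-\kappa\|g\|^2.$$

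By (20), for large $\mu$ the left side of (10) is at least $\frac12(\lambda_*-\lambda)\|\ell\|^2+\|g\|^2$. Since $\|z\|^2\le\kappa(\|\ell\|^2+\|g\|^2)$, (10) follows. ∎

### H. Proof of Lemma 4.1

The mode-free laws form a vector space $\mathcal L$, defined by $\delta(z_t)=0$ and $p_{t-1}=N(1)'z_t$.

Suppose $z\in\mathcal L$ has $p_a=p_b=0$, with $a<b$. Its restriction to $(a,b]$ is a test of variance zero. By Assumption 2.1 the weights vanish, so $z$ vanishes on $(a,b]$. The restrictions of $\mathcal L$ to any finite interval thus have dimension at most $2n_x$, and so does $\mathcal L$.

The shift is a bijection of $\mathcal L$. Its characteristic polynomial gives a scalar recurrence, with nonzero first and last coefficients, that every element of $\mathcal L$ satisfies. An element that vanishes on a half-line is therefore zero. If $z\in\mathcal L$ has $p_0=0$, then both $z_t1_{\{t\le0\}}$ and $z_t1_{\{t>0\}}$ belong to $\mathcal L$, so $z=0$. Hence $z\mapsto p_0$ is injective.

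The tempered elements form a shift-invariant subspace. A complex eigenvector of the shift in this subspace is a geometric sequence of polynomial growth, so its eigenvalue has modulus one. Choose coordinates $h$ on the subspace. Let $Z$ represent $z\mapsto z_0$, and let $J$ represent the shift $(z_t)\mapsto(z_{t-1})$. ∎

### I. Proof of Lemma 4.2

Use $k$ copies of the word $o$ in (19), and let $d=|o|$. A path with $z_t=Zh_t$ and $h_{t-1}=Jh_t$ exists along every word and lies in every $\ker M(i)$. Call such a path free.

First let $p=Uh$. For $j=0,\dots,k-1$, take a path that has ends $(Ug_j,0)$ on copy $j$, is zero to the right of that copy, and is free to its left. The sum of these paths has ends $(U\sum_jJ^{dj}g_j,\,0)$. On each copy only one summand affects the cost, so the cost is at most $\kappa\sum_j|g_j|^2$.

The least-norm solution of $\sum_jJ^{dj}g_j=h$ is linear in $h$ and satisfies

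$$\sum_j|g_j|^2=G_k^{-1}[h],\qquad G_k=\sum_{j<k}J^{dj}(J^{dj})'.$$

All eigenvalues of $J^d$ have modulus one, so no nonzero orbit of its transpose tends to zero. Thus $G_k[h]$ increases to infinity for each $h\ne0$. Compactness of the unit sphere gives $G_k^{-1}\to0$.

For the ends $(0,Uh)$, use paths with ends $(0,Ug_j)$ on one copy that are zero to its left and free to its right. The same argument applies with $J^{-1}$ in place of $J$.

For $p=(\bar p,0)$, apply (19) on the first or last copy only. For general $p$, add the two paths, which at most doubles the sum of their costs, and take $k$ large. ∎

### J. Proof of Lemma 4.3

Each $\tilde M(i)$ has range $\mathcal B$, so (15) follows from (8). By (5), the vectors

$$(\tilde N(i)-\tilde N(j))'\tilde z_t,\qquad(\tilde E(i)-\tilde E(j))'\tilde z_t,\qquad\tilde M(i)^{1/2}\tilde z_t\tag{21}$$

have norm at most $\kappa\eta_t$.

Form a new test $Y_i$ by deleting all times before $t$ and replacing $r_t$ by $i$, keeping the remaining weights. Its first vector is $z_t$ in the original system and $\tilde z_t$ in the realization. Lemma 3.4, and a comparison of the coefficient of the first input in $\mathbb EY_i$, give

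$$N(i)'z_t=L\tilde N(i)'\tilde z_t,\qquad E(i)'z_t=\tilde E(i)'\tilde z_t.$$

The first two terms in $\delta(z_t)$ are thus at most $\kappa\eta_t$. They are also at most $\kappa|z_t|$, so their squares satisfy the bound in (16).

Let $\sigma_i^2=\operatorname{Var}Y_i$. Computed in the realization, $\sigma_i$ is the Euclidean norm of

$$\big(\tilde P_0^{1/2}\tilde N(i)'\tilde z_t,\ \tilde M(i)^{1/2}\tilde z_t,\ \tilde\gamma\big),$$

where $\tilde\gamma^2$ is the cost after time $t$ and does not depend on $i$. By (21), $|\sigma_i-\sigma_j|\le\kappa\eta_t$. Computed in the original system,

$$\sigma_i^2=P_0[N(i)'z_t]+M(i)[z_t]+\gamma^2,$$

where $\gamma^2\le\sigma^2$ does not depend on $i$. In particular, $\sigma_i\le\kappa(|z_t|+\sigma)$. Take $j=r_t$, so that $M(j)[z_t]=0$. Then

$$M(i)[z_t]=(\sigma_i^2-\sigma_j^2)-\big(P_0[N(i)'z_t]-P_0[N(j)'z_t]\big)\le\kappa(|z_t|+\sigma)\eta_t.$$

This bounds the square of the third term in $\delta(z_t)$. ∎

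### K. Proof of Theorem 4.1

By Lemma 4.1 and (14), a tempered law is mode-free exactly when $\bar z=0$. The condition of the theorem therefore says that the reduced system has no nonzero tempered law. By Lemma 3.3, this is equivalent to having no nonzero bounded law.

*Sufficiency.* Since $P_0>0$, we have $\operatorname{Cov}(\chi_0|\theta_0)>0$. By Theorem 3.1, Fig. 1 gives a nondegenerate realization of the reduced system. Only the mean of $a_0$ depends on $\mathbb E[\chi_0|\theta_0]$, which is affine in $\theta_0$. Hence $(\xi_0,\theta_0)$ is Gaussian, and Step 1 of Fig. 2 defines a system of the form (4).

Fix $\boldsymbol r$, the input, and $\theta_0$. In both the original and the new system,

$$y_t=y_t^\circ+\sum_{k<t}H_{tk}\theta_k,$$

where $\boldsymbol y^\circ$ is the output obtained when the additional input is set to zero. The reduced system and its realization agree for all deterministic inputs. So the coefficients $H_{tk}$ and the law of $\boldsymbol y^\circ$ are the same in both. Together with (12), this relation determines $\boldsymbol y$ recursively as the same function of $(\boldsymbol y^\circ,\theta_0)$. The new system is therefore a realization.

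The noise of $(\xi_t,y_t)$ is positive definite, and (12) does not depend on the mode. Thus (5) holds with $\mathcal B=\{(\xi,\theta,y):\theta+K'y=0\}$.

*Necessity.* By Proposition 2.1, some realization satisfies (5). Let $\bar z$ be a law of the reduced system with $|\bar z_t|\le1$. We show that $\bar z=0$. Fix $a<b$ and put $\beta=|\bar z_a|^2+|\bar z_b|^2\le2$.

Let $z$ be any law along the same mode sequence. Restrict it to $(a,b]$. Attach the paths of Lemma 4.2, with ends $(0,p_a)$ on the left and $(p_b,0)$ on the right. This gives a test $Y(z)$, linear in $z$, along a word that does not depend on $z$. We keep the time labels of the middle part, and write $\eta_t(z)$ for the quantity in Lemma 4.3. It is a seminorm in $z$.

For $a<t\le b$, let $z^{(t)}$ be the lift of $\bar z$ with $h_t=0$, so that $z_t^{(t)}=\bar z_t$. These finitely many lifts do not depend on $\varepsilon$, and their differences have zero reduced part. As $\varepsilon\to0$, Lemma 4.2 gives

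$$\operatorname{Var}Y(z^{(t)})\le\kappa\beta+o(1),\qquad\operatorname{Var}Y(z^{(t)}-z^{(b)})=o(1).$$

Apply (16) to $Y(z^{(t)})$, and (15) to the difference. We obtain

$$\delta(\bar z_t)^2\le\kappa\,\eta_t(z^{(t)})\le\kappa\,\eta_t(z^{(b)})+o(1).$$

Square, sum over $t$, apply (15) to $Y(z^{(b)})$, and let $\varepsilon\to0$. This gives

$$\sum_{a<t\le b}\delta(\bar z_t)^4\le\kappa\big(|\bar z_a|^2+|\bar z_b|^2\big),\tag{22}$$

with $\kappa$ independent of $a$ and $b$.

Now observe that *a bounded reduced law on which $\delta$ vanishes identically is zero*. Indeed, its lifts are tempered and mode-free.

By (22), $\delta(\bar z_t)\to0$ as $|t|\to\infty$. Suppose that $|\bar z_{t_k}|$ stays bounded away from zero along a sequence with $|t_k|\to\infty$. The translates of $(r,\bar z)$ by $t_k$ have a pointwise convergent subsequence. Its limit is a nonzero bounded reduced law on which $\delta$ vanishes, contrary to the observation.

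Hence $\bar z_t\to0$ in both directions. Letting $a\to-\infty$ and $b\to\infty$ in (22) gives $\delta(\bar z_t)=0$ for all $t$. By the observation, $\bar z=0$. ∎

### L. Proof of Theorem 5.1

We use the infinite Post correspondence problem [16]. Given pairs $(\alpha_i,\beta_i)$, $1\le i\le k$, of nonempty strings of the digits 1 and 2, it is undecidable whether some infinite sequence $\boldsymbol i$ satisfies $\alpha_{i_1}\alpha_{i_2}\cdots=\beta_{i_1}\beta_{i_2}\cdots$. Our encoding by expansions follows an idea that Dube used for iterated function systems [17].

Let $[\alpha]$ be the integer with decimal digits $\alpha$. Put

$$a(\boldsymbol i)=0.\alpha_{i_1}\alpha_{i_2}\cdots,\qquad b(\boldsymbol i)=0.\beta_{i_1}\beta_{i_2}\cdots.$$

Expansions with digits 1 and 2 are unique, so $\boldsymbol i$ is a solution exactly when $a(\boldsymbol i)=b(\boldsymbol i)$. Use the modes $0,1,\dots,k$. Set $A(0)=0$ and $B(0)=(0,1,-1)'$. For $i\ge1$, set $B(i)=0$ and

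$$(A(i)')^{-1}=\frac12\begin{pmatrix}1&0&0\\-[\alpha_i]&10^{|\alpha_i|}&0\\-[\beta_i]&0&10^{|\beta_i|}\end{pmatrix}.$$

Any one-letter word $i\ge1$ verifies Assumption 2.2. By (9), a mode-free law has $p_{t-1}=A(0)'p_t=0$. By Theorems 3.1 and 4.1 and Lemma 3.3, each kind of realization exists exactly when there is no nonzero bounded law.

Follow (9) forward along nonzero modes, writing $p=(p^0,p^1,p^2)$ and letting $\boldsymbol i$ denote the modes still to come. Each step halves $p^0$. It multiplies $p^1-a(\boldsymbol i)p^0$ and $p^2-b(\boldsymbol i)p^0$ by factors of at least 5. The forward orbit is thus bounded exactly when

$$p=p^0\,\big(1,a(\boldsymbol i),b(\boldsymbol i)\big).\tag{23}$$

Consider a nonzero bounded law. If mode 0 never occurred, boundedness in the past would force $p^0=0$, and (23) would force $p=0$. So mode 0 occurs. Each occurrence makes all earlier vectors zero, so there is a last occurrence $t$, and $p_t\ne0$. The condition $B(0)'p_t=0$ and (23) give $a(\boldsymbol i)=b(\boldsymbol i)$.

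Conversely, let $\boldsymbol i$ be a solution. Take $r_t=0$ for $t\le0$ and $r_t=i_t$ for $t\ge1$. Take $p_t=0$ for $t<0$ and $p_0=(1,a(\boldsymbol i),b(\boldsymbol i))$. This generates a nonzero bounded law, which proves undecidability.

It remains to show that existence is decidable in each fixed dimension $d$, since a computable bound would then decide the whole problem. We may take realizations with zero mean. The covariance $\operatorname{Cov}(y_t,y_\tau)$, $\tau\le t$, comes from an affine matrix recursion up to time $\tau$ and a linear one afterward. Each of its entries is therefore computed by a weighted automaton that reads $r_1\cdots r_t$ with position $\tau$ marked. The size of this automaton is computable from $d$.

Weighted automata of sizes $d_1$ and $d_2$ that agree on all words shorter than $d_1+d_2$ agree on all words [18]. Being a realization of dimension $d$ is thus a finite system of polynomial conditions. Nondegeneracy and (5) are first-order conditions over the reals, whose first-order theory is decidable [19]. Proposition 2.1 completes the proof. ∎
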